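# Minimizing weighted sums of graphic rank functions in randomized almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A submodular function can be minimized quickly if a small graph represents it by cuts. For other functions, Jegelka, Lin and Bilmes proposed to iterate graph-representable upper bounds, which gives approximate solutions. They also left open whether graphic matroids are representable. We show that a randomized iteration of upper bounds is both fast and exact for any sum of a graph-representable function and positively weighted graphic and cographic rank functions, all given by explicit graphs. The number and sizes of the graphs are unrestricted, and the weights are written in binary. For an input of size $N$ with integers bounded by $W$, the algorithm finds a minimizer with probability at least $1-\varepsilon$ using $O(\log^2N\,\log(NW/\varepsilon))$ maximum flows of near-linear size. Its running time is $N^{1+o(1)}\log^2(W/\varepsilon)$. With further logarithmic factors, the method computes the minimum-norm base and solves the associated capacitated minimum-cost submodular flow problem. It stores one spanning tree per graph and never forms a convex combination of bases.

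## 1 Introduction

A set function $f:2^{\mathcal V}\to\mathbb R$ is submodular if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq\mathcal V$. General submodular function minimization (SFM) takes polynomial time, but a minimum cut takes only almost-linear time [4, 8]. It therefore matters which submodular functions are as easy as cuts. The classical approach is to represent the function by a graph with auxiliary nodes, and this is not always possible [25].

Jegelka, Lin and Bilmes [17] gave such graphs for maxima, truncations, bipartite neighborhoods and duals of representable matroids. They represented one small graphic matroid and left the general graphic case open. A small representation would be valuable because representations add: one could mix rank functions of many graphs, with any weights, and still solve a single cut problem. For functions without a known representation, they minimized a sequence of representable upper bounds, which can stop short of the optimum.

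In this paper we obtain the algorithmic benefit of a representation for all graphic matroids, without constructing an exact one. Let $\mathcal U$ be a set of auxiliary elements and $Z=\mathcal V\cup\mathcal U$. We minimize $f(S)=\min_{U\subseteq\mathcal U}F(S\cup U)$, where

$$F(A)=m(A)+w(\delta A)+\sum_{j}\lambda_j\,r_j\big(X_j(A)\big),\qquad A\subseteq Z. \tag{1}$$

Here $m$ is modular, $w(\delta A)$ is the cut function of a digraph on $Z$ with weights $w\ge0$, and $\lambda_j>0$. The function $r_j$ is the graphic rank of a given multigraph $H_j$ with edge set $E_j$. Every edge $e$ has a label $\ell(e)\in Z$, and labels may repeat. Every graph has a sign $\sigma_j$, and

$$X_j(A)=\{e\in E_j:\ell(e)\in A\}\ \text{ if }\sigma_j=1,\qquad X_j(A)=\{e\in E_j:\ell(e)\notin A\}\ \text{ if }\sigma_j=-1 .$$

The size $N$ is the total number of elements, arcs and edges.

Our main result (Theorem 1) is that $F$ can be minimized exactly, with probability at least $1-\varepsilon$, by $O(\log^2N\log(N\kappa/\varepsilon))$ maximum flows on graphs with $O(N\log^2N)$ arcs. The weights enter this count only through $\kappa=\max_j\lambda_j/\min_j\lambda_j$. For integer data, we then add arbitrary submodular terms of small support (Theorem 2), compute the minimum-norm base (Corollary 1), and solve the corresponding flow problem with costs and capacities (Theorem 3). All these algorithms are Monte Carlo.

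The method has two parts. First, each spanning tree defines a representable upper bound on the rank function. Second, a maximum flow for these bounds prescribes random exchanges that produce the next trees. The trees need not approach any fixed solution. We show only that their expected rank deficiency on the unknown minimizer decreases geometrically. Once it is zero, the bound is exact at that minimizer.

### 1.1 Motivating application

Suppose that $\mathcal V$ is a set of physical resources, each carrying links in several networks $H_j$. Disabling resource $i$ costs $c(i)$, and each additional connected component in network $j$ is worth $\lambda_j$ to an attacker. If $S$ is the set of surviving resources, the most profitable attack solves

$$\min_{S\subseteq\mathcal V}\ c(\mathcal V\setminus S)+\sum_j\lambda_j r_j(X_j(S)).$$

Like the data selection objective in [17], this is a polymatroid rank function plus a modular cost on the complement.

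With one graph and distinct labels, it is Cunningham's optimal attack problem [9], also studied as graphic SFM [21]. With one graph and repeated labels, it includes partitioning a weighted hypergraph with a reward for each part. With two graphs and unit weights, it is the dual of graphic matroid intersection.

### 1.2 Background on algorithms for graphic and decomposable functions

For polynomially bounded integer functions on $n$ elements, cutting-plane SFM uses $\tilde O(n^2)$ evaluations and $\tilde O(n^3)$ further time [20]. Axiotis et al. [1] minimize sums of submodular terms by maximum flows. Their number of flows is quadratic in the largest support of a term, and one graphic term can involve the entire ground set.

Special cases of (1) have faster algorithms. The attack problem on one graph can be solved with one flow per vertex [2, 21]. Intersection of two graphic matroids takes $\tilde O(N^{3/2})$ time [15, 3]. The closest recent results are almost-linear algorithms for:

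- directed global minimum cut and the value of arboricity, by Fleischmann, Li, Saranurak and Wang [13];
- partitioning a graph into the minimum number of forests [26];
- minimum-cost packing of edge-disjoint trees and arborescences, by way of intersection problems for $k$-fold graphic matroids [27].

Our contribution is the general problem, in which many different graphs with binary-encoded weights are coupled through shared labels and a capacitated network. We know of no earlier subquadratic exact algorithm for it.

Several ingredients are borrowed. Iterated representable upper bounds come from [17]. Geometric convergence through cut approximations of a residual function appears in [1]. Tarjan [24] encoded fundamental cycles by an auxiliary acyclic graph, and ours uses heavy paths [23]. Finding a random tree that respects an unknown optimal cut is the strategy of Karger [18] and Cen et al. [5]. Random base exchanges with controlled expectations underlie swap rounding [7]. Related devices may also occur in [13, 26, 27]; our proofs use no result from those papers.

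### 1.3 Notation and preliminaries

For a vector $x$, write $x(X)=\sum_{e\in X}x(e)$, and let $1_T$ be the indicator vector of $T$. The set $\delta A$ consists of the arcs leaving $A$. Minimizing $f$ reduces to minimizing $F$ and intersecting the answer with $\mathcal V$. Since $F$ is submodular, it has a unique maximal minimizer.

We assume that each $H_j$ is connected, because gluing components at one vertex does not change the rank function. For a connected multigraph $H$ with edge set $E$ and rank function $r$, the convex hull of the spanning trees is [22]

$$P(H)=\{y:\ y(E)=r(E),\ \ y(X)\le r(X)\text{ for all }X\subseteq E\}.$$

We use two facts about flows.

- A flow with prescribed net outflows $z$, summing to zero, exists if and only if $z(Y)$ is at most the capacity of $\delta Y$ for every node set $Y$ (Gale's theorem; see [22]).
- On $M$ arcs, with integer capacities and demands bounded by $U\ge2$ and integer costs bounded by $C\ge2$, an integral minimum-cost flow can be found deterministically in time $M^{1+o(1)}\log U\log C$ [4]. This includes maximum flow.

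For integer data, $W\ge2$ bounds all absolute values. We assume that uniform random integers can be drawn from a given range. Throughout, $0<\varepsilon<1$ and

$$L=1+\lfloor\log_2N\rfloor,\qquad \alpha=3L^2 .$$

## 2 Bounding rank functions by graph cuts

We first illustrate the scope of (1). It contains every function given by a representing graph, up to a constant, since arcs at the source and sink are modular terms. It is closed under sums. The constructions of [17] also carry over to graphic terms.

**Dual rank functions.** The cographic rank is $r^*(X)=|X|+r(E\setminus X)-r(E)$. It is a modular function plus a term of sign $-1$, up to a constant.

**Bipartite neighborhoods.** To express $r(\mathcal N(S))$, label each edge of $H$ by its own auxiliary element. Add an arc of weight $r(E)$ from each $i\in\mathcal V$ to each of its neighbors.

**Truncations.** Let $g(S)=\sum_j\lambda_jr_j(X_j(S))$ with all signs positive. Add to every $H_j$ a parallel copy of a spanning tree, labeled by one new auxiliary element $u$. Set $m(u)=\gamma-\sum_j\lambda_jr_j(E_j)$. Minimizing over $u$ gives $\min\{g(S),\gamma\}$.

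Now fix a connected multigraph $H$ with at most $N$ vertices, and a spanning tree $T\subseteq E$. We build a graph whose cuts bound $r$ from above.

**Chains and pieces.** Root $T$ and fix a depth-first traversal. At each non-leaf vertex, call the edge to one child with a largest subtree *heavy*. All other tree edges are *light*.

The tree edges split into downward paths called *chains*. A chain starts with a light edge, or with the heavy edge at the root, and follows heavy edges to a leaf. The *depth* of an edge is the number of light edges from the root down to and including it. Depth is constant along a chain. It is less than $L$, because a light edge at least halves the subtree size.

Number the edges of each chain $0,1,2,\dots$ from the top. A *block* of level $q$ is an index range $[a2^q,(a+1)2^q)$. It is *even* or *odd* according to the parity of $a$. Its *sibling* is the other half of the block of level $q+1$ containing it. Thus an even block has its sibling directly below it, and an odd block has its sibling directly above it.

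A *piece* is a block that lies entirely in its chain. Each piece is a path in $T$, and any two pieces are nested or edge-disjoint. There are at most $2|T|$ pieces, all of level less than $L$.

Let $e\notin T$ be a non-loop edge. Its tree path consists of two *legs*, which run from its endpoints up to their lowest common ancestor. The *first* leg starts at the endpoint that is earlier in preorder, and it may be empty. A leg meets at most one chain of each depth, and meets it in an interval. The *pieces of $e$* are the maximal pieces contained in these intervals. They partition the tree path of $e$. A loop has no pieces.

**The gadget.** The digraph $\mathcal G_T$ has a node for each $e\in E$, called a *port*. For each piece $D$ it has two internal nodes $D^{\rm in}$ and $D^{\rm out}$. Its arcs all have capacity one:

- $e\to D^{\rm in}$, for each $e\notin T$ and each piece $D$ of $e$;
- $D^{\rm in}\to D^{\rm out}$, for each piece $D$;
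- $D^{\rm out}\to D_1^{\rm in}$ and $D^{\rm out}\to D_2^{\rm in}$, if $D$ has halves $D_1,D_2$;
- $\{\tau\}^{\rm out}\to\tau$, for each $\tau\in T$.

The gadget has $O(|E|L^2)$ arcs and can be built in that time. Define

$$c_T(X)=\min_{B}|\delta(X\cup B)|,\qquad \hat r_T(X)=|X\cap T|+c_T(X),$$

where $B$ ranges over sets of internal nodes. A *gadget flow* respects the capacities and is conserved at internal nodes. Its *supply* $z\in\mathbb R^E$ is the vector of net outflows at the ports, so $z(E)=0$. By the max-flow min-cut theorem,

$$c_T(X)=\max\{z(X): z\text{ is the supply of a gadget flow}\}. \tag{2}$$

**Lemma 1.** *For all $X\subseteq E$, we have $r(X)\le\hat r_T(X)$. For every $y\in P(H)$, the vector $y-1_T$ is the supply of a gadget flow.*

*Proof.* Take a cut attaining $c_T(X)$. For each cut arc, mark the piece containing its head, or the piece containing its tail if the head is a port. At most $c_T(X)$ pieces are marked. For each marked piece, add to $H$ a new edge joining the two ends of the piece.

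Let $e\in X\setminus T$, and let $\tau\notin X$ lie on the tree path of $e$. The gadget has a directed path from $e$ to $\tau$. Every piece on it contains $\tau$ and is contained in the tree path of $e$. This directed path crosses the cut, so one of these pieces is marked.

The maximal marked pieces inside the tree path of $e$ are edge-disjoint. Hence that path is a concatenation of marked pieces and edges of $X\cap T$. It follows that $X\cap T$ and the new edges span $X$, so $r(X)\le|X\cap T|+c_T(X)$.

For $y\in P(H)$ and $z=y-1_T$, we get $z(E)=0$ and $z(X)\le r(X)-|X\cap T|\le c_T(X)$ for all $X$. Gale's theorem gives the flow. □

### 2.1 Turning flows into trees

To use a gadget flow, we must perform many exchanges at once. For this purpose we partition the arcs $(e,D)$ that leave ports into $\alpha$ *classes*, some possibly empty. A class specifies the depth of $D$, the level of $D$, and one of three types:

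1. $D$ is even and lies on the first leg of $e$;
2. $D$ is even and lies on the second leg of $e$;
3. $D$ is odd.

Distinct pieces occurring in one class are edge-disjoint.

**Lemma 2.** *Each edge $e\notin T$ has at most one arc in each class. Let $(e_1,D_1),\dots,(e_k,D_k)$ be arcs of one class with distinct pieces, and let $\tau_i\in D_i$ be arbitrary. Then $T'=(T\setminus\{\tau_1,\dots,\tau_k\})\cup\{e_1,\dots,e_k\}$ is a spanning tree.*

*Proof.* Let $D$ be a piece of $e$, and let $I\supseteq D$ be the interval in which the leg meets the chain. By maximality, the sibling of $D$ is not contained in $I$. This has two consequences.

(a) If $D$ is even, the part of $I$ below $D$ lies in the odd sibling of $D$.

(b) If $D$ is odd, the part of $I$ above $D$ lies in the even sibling of $D$, and $I$ misses the first edge of the chain. The leg therefore ends at the top of $I$, and its top edge is heavy. The other leg is empty or has a light top edge, so all its edges are deeper than $D$.

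By (a) and (b), an interval has at most one maximal even piece and one maximal odd piece of each level. By (b), only one interval of $e$ can have maximal odd pieces. This proves the first claim.

In particular, the $e_i$ are distinct and $|T'|=|T|$. It remains to prove that $T'$ is connected. Let $T^-=T\setminus\{\tau_1,\dots,\tau_k\}$. Let $u_i$ be the endpoint of $e_i$ whose leg contains $D_i$, and let $v_i$ be the other endpoint.

*Even types.* Let $b_i$ be the lower end of $\tau_i$. The top vertices of the components of $T^-$ are the root and the $b_i$.

The path from $u_i$ up to $b_i$ uses only deeper chains, the odd sibling of $D_i$, and edges of $D_i$ other than $\tau_i$. None of these edges was removed. So $u_i$ lies in the component with top $b_i$. The vertex $v_i$ lies outside the subtree of $b_i$, because $\tau_i$ separates it from $u_i$.

For type 2, $v_i$ precedes $u_i$ in preorder, and hence precedes $b_i$. So does every ancestor of $v_i$. Thus $e_i$ joins the component of $b_i$ to a component whose top is earlier in preorder.

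For type 1, $v_i$ is visited after the whole subtree of $b_i$. Then $v_i$ and all its ancestors follow $b_i$ in postorder. Thus $e_i$ joins the component of $b_i$ to a component whose top is later in postorder.

In either case, following the new edges leads from any component to that of the root.

*Odd type.* Consider one chain. Renumber so that its removed edges are $\tau_1,\dots,\tau_p$ from top to bottom. They split its vertices into sections $C_0,\dots,C_p$.

By (b), the path from $v_i$ to the upper end of $\tau_i$ uses only deeper chains, the even sibling of $D_i$, and edges of $D_i$ other than $\tau_i$. So $T^-$ connects $v_i$ to $C_{i-1}$. The leg from $u_i$ reaches the chain below $\tau_i$, using only deeper edges before that. So $T^-$ connects $u_i$ to some $C_{i'}$ with $i'\ge i$.

By downward induction, $T'$ connects every section to $C_p$. This holds for every chain. Hence the ends of each removed edge are connected in $T'$. □

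**Lemma 3.** *Given a gadget flow with supply $z$, one can sample a spanning tree $T'$ with*

$$\mathbb E[1_{T'}]=1_T+z/\alpha$$

*in $O(|E|L^2)$ operations. Consequently, for all $X\subseteq E$,*

$$c_T(X)\le\alpha\,\big(r(X)-|X\cap T|\big). \tag{3}$$

*Proof.* Write $\xi(e,D)$, $\xi(D)$ and $\xi(D,D')$ for the flow from $e$ into $D$, through $D$, and from $D$ into its half $D'$.

Choose one of the $\alpha$ classes uniformly. Independently for each piece $D$, select at most one arc $(e,D)$ of that class, taking each with probability $\xi(e,D)$. This is possible because $\sum_e\xi(e,D)\le\xi(D)\le1$.

From the piece of each selected arc, start a downward walk. At a piece $D$, the walk moves to the half $D'$ with probability $\xi(D,D')/\xi(D)$. It ends at a single edge $\tau$, which we exchange for the edge $e$ of the selected arc. By Lemma 2, performing all these exchanges gives a spanning tree.

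An edge $e\notin T$ has at most one arc per class. It therefore enters with probability $\sum_D\xi(e,D)/\alpha=z(e)/\alpha$.

The expected number of walks visiting a piece $D$ is $\xi(D)/\alpha$. This follows by induction from larger pieces to smaller ones. Walks starting at $D$ contribute $\sum_e\xi(e,D)/\alpha$. Walks arriving from the parent piece $D^+$, if there is one, contribute $\xi(D^+,D)/\alpha$. Flow conservation gives the total.

The walks start in disjoint pieces, so at most one reaches a given $\tau\in T$. Thus $\tau$ leaves with probability $\xi(\{\tau\})/\alpha=-z(\tau)/\alpha$. This proves the formula for $\mathbb E[1_{T'}]$.

Finally, $|X\cap T|+z(X)/\alpha=\mathbb E|X\cap T'|\le r(X)$ for every supply $z$. Equation (2) now gives (3). □

By (3), the upper bound $\hat r_T$ is exact on every set $X$ that is spanned by $X\cap T$.

## 3 Optimization

Let $\mathbf T=(T_j)$ consist of one spanning tree for each $H_j$. Replacing each $r_j$ in (1) by $\hat r_{T_j}$ gives

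$$\hat F_{\mathbf T}(A)=m_{\mathbf T}(A)+w(\delta A)+\sum_j\lambda_jc_{T_j}(X_j(A)),\qquad m_{\mathbf T}(A)=m(A)+\sum_j\lambda_j|T_j\cap X_j(A)|.$$

Lemma 1 shows that $\hat F_{\mathbf T}\ge F$.

We represent $\hat F_{\mathbf T}$ by a graph $\mathcal G_{\mathbf T}$. Start with the digraph on $Z$. Add each gadget $\mathcal G_{T_j}$ with its capacities multiplied by $\lambda_j$, and identify each port $e$ with the node $\ell(e)$. Parallel arcs stay distinct. If $\sigma_j=-1$, reverse all arcs of the gadget; this exchanges the two sides of its cuts.

The function $m_{\mathbf T}$ is modular up to a constant. We can therefore add terminal arcs $(s,v)$ and $(v,t)$ such that those leaving $s\cup A$ have total capacity $m_{\mathbf T}(A)-\gamma$, for a constant $\gamma$. The cheapest $(s,t)$-cut whose source side meets $Z$ in $A$ then has capacity $\hat F_{\mathbf T}(A)-\gamma$.

An $(s,t)$-flow in $\mathcal G_{\mathbf T}$ induces a gadget flow for each $j$: restrict it to the gadget, divide by $\lambda_j$, and undo any reversal.

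> **Algorithm 1: Randomized majorization.**
>
> choose any spanning trees $\mathbf T=(T_j)$;
> **for** $i=1,\dots,\lceil\alpha\ln(N\kappa/\varepsilon)\rceil$ **do**
> &emsp;compute a maximum $(s,t)$-flow in $\mathcal G_{\mathbf T}$;
> &emsp;replace each $T_j$ by a tree sampled from its induced gadget flow (Lemma 3);
> **end**
> **return** the elements of $Z$ on the source side of the maximal minimum cut of $\mathcal G_{\mathbf T}$.

For the analysis, let $A^*$ be the maximal minimizer of $F$, and put $X_j^*=X_j(A^*)$. The *regret* of $\mathbf T$ is

$$R(\mathbf T)=\sum_j\lambda_j\big(r_j(X_j^*)-|T_j\cap X_j^*|\big)\ \ge\ 0 .$$

The algorithm does not know this quantity, but every maximum flow reduces it in expectation.

**Lemma 4.** *If one iteration turns $\mathbf T$ into $\mathbf T'$, then $\mathbb E[R(\mathbf T')\mid\mathbf T]\le(1-1/\alpha)R(\mathbf T)$.*

*Proof.* Let $\mu$ be the value of the maximum flow, and let $z_j$ be the induced supplies. Since $\hat F_{\mathbf T}\ge F$,

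$$\gamma+\mu=\min_A\hat F_{\mathbf T}(A)\ge F(A^*). \tag{4}$$

The value $\mu$ is also the net flow out of the node set $s\cup A^*$, which contains no internal gadget nodes. Terminal arcs contribute at most $m_{\mathbf T}(A^*)-\gamma$ to this net flow. The original arcs contribute at most $w(\delta A^*)$.

Gadget $j$ contributes exactly $\sigma_j\lambda_jz_j(\{e\in E_j:\ell(e)\in A^*\})$. This equals $\lambda_jz_j(X_j^*)$ for either sign, because $z_j(E_j)=0$. Therefore

$$\gamma+\mu\le m_{\mathbf T}(A^*)+w(\delta A^*)+\sum_j\lambda_jz_j(X_j^*)=F(A^*)-R(\mathbf T)+\sum_j\lambda_jz_j(X_j^*). \tag{5}$$

Together, (4) and (5) give $\sum_j\lambda_jz_j(X_j^*)\ge R(\mathbf T)$. By Lemma 3,

$$\mathbb E[R(\mathbf T')\mid\mathbf T]=R(\mathbf T)-\frac1\alpha\sum_j\lambda_jz_j(X_j^*)\le\Big(1-\frac1\alpha\Big)R(\mathbf T).\qquad\square$$

**Theorem 1.** *Let $F$ be given in the form (1) with rational data. With probability at least $1-\varepsilon$, Algorithm 1 returns the maximal minimizer of $F$. It performs $O(\log^2N\log(N\kappa/\varepsilon))$ iterations. Each consists of one maximum flow on $O(N\log^2N)$ arcs and $O(N\log^2N)$ further operations. For integer data bounded by $W$, the running time is $N^{1+o(1)}\log^2(W/\varepsilon)$.*

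*Proof.* Initially $R\le N\max_j\lambda_j$. By Lemma 4, the final regret has expectation at most $\varepsilon\min_j\lambda_j$. A nonzero regret is at least $\min_j\lambda_j$. So Markov's inequality shows that the final regret is zero with probability at least $1-\varepsilon$.

In that case, (3) gives $\hat F_{\mathbf T}(A^*)=F(A^*)$. Since $\hat F_{\mathbf T}\ge F$, the set $A^*$ minimizes $\hat F_{\mathbf T}$. Moreover, every minimizer of $\hat F_{\mathbf T}$ minimizes $F$ and so lies in $A^*$. Hence the algorithm returns $A^*$.

The size bounds follow from Section 2. For integer data, $\kappa\le W$ and all capacities are $O(NW)$, so the running time follows from [4]. □

### 3.1 Adding arbitrary submodular terms

The same iteration accommodates terms with no graph structure, provided that their supports are small. For these terms we use the residual cut approximation of [10], as Axiotis et al. [1] do.

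**Theorem 2.** *Let $F$ have integer data bounded by $W$. Add terms $h_i(A\cap Z_i)$, where each $h_i$ is an integer-valued submodular function with $h_i(\emptyset)=0$, $|h_i|\le W$ and $|Z_i|\le k$. Count $\sum_i|Z_i|$ in $N$.*

*The sum can be minimized, with probability at least $1-\varepsilon$, in $O((k^2+\log^2N)\log(NW/\varepsilon))$ iterations. Each uses one maximum flow on $O(N(k+\log^2N))$ arcs and, for each $h_i$, at most $k^2$ submodular minimizations on at most $k$ elements.*

*Proof.* Let $F$ now denote the whole sum. Increase $\alpha$ to $\max\{3L^2,k^2\}$ by adding empty classes.

For each $i$, maintain a vector $x_i$ such that $g_i=h_i-x_i$ is nonnegative and $g_i(Z_i)=0$. Start with a greedy base of $h_i$. As the gadget of $h_i$, use the complete digraph on $Z_i$ with capacities

$$w_i(u,v)=\min\{g_i(X):u\in X,\ v\notin X\}.$$

By [10, Theorem 1.1 and its proof], $g_i(X)\le w_i(\delta X)\le(k^2/4)\,g_i(X)$ for all $X\subseteq Z_i$. Add $x_i$ to $m_{\mathbf T}$. The resulting graph again represents an upper bound $\hat F\ge F$.

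Let $z_i$ be the vector of net outflows of the maximum flow on this gadget. Replace $x_i$ by $x_i+z_i/\alpha$. The invariant is preserved, since $z_i(Z_i)=0$ and $z_i(X)\le w_i(\delta X)\le\alpha g_i(X)$.

Add $\sum_ig_i(A^*\cap Z_i)$ to the regret. In (5), the new gadgets contribute $\sum_i z_i(A^*\cap Z_i)$, and the update lowers the regret by this amount divided by $\alpha$. So Lemma 4 continues to hold.

The initial regret is $O(NW)$. After $O(\alpha\log(NW/\varepsilon))$ iterations, it is below $1/\alpha$ with probability at least $1-\varepsilon$. Then $\hat F(A^*)\le F(A^*)+\alpha R<F(A^*)+1$. Every minimizer $A$ of $\hat F$ satisfies $F(A)<F(A^*)+1$, and is optimal by integrality. □

The capacities in iteration $i$ have common denominator $\alpha^i$. Thus, for $k=N^{o(1)}$ and unit-cost value oracles, the total time is $N^{1+o(1)}\log^{O(1)}(W/\varepsilon)$.

## 4 Parametric and minimum-cost problems

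Fixing some elements to be inside or outside $A$ preserves the form (1). Arcs with a fixed end become modular terms, and edges with a fixed label are contracted or deleted. This permits the usual divide-and-conquer over a parameter, as in [16].

**Corollary 1.** *For integer data in (1), the minimum-norm point of the base polytope of $f-f(\emptyset)$ can be computed exactly, with probability at least $1-\varepsilon$, in time $N^{1+o(1)}\log^3(W/\varepsilon)$.*

*Proof.* Let $x^*$ be this point. By Fujishige's theorem [14], $\{v:x^*(v)\le\theta\}$ is the maximal minimizer of $f(S)-\theta|S|$, and these level sets are tight for $x^*$. Each coordinate of $x^*$ is thus a fraction with denominator at most $N$ and absolute value at most $2NW$.

Let $A_\theta$ be the maximal minimizer of $F(A)-\theta|A\cap\mathcal V|$. By submodularity these sets increase with $\theta$, and $A_\theta\cap\mathcal V$ is the level set above.

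Compute $A_\theta$ at $\theta=\pm4NW$ and bisect recursively. For an interval $[\theta_1,\theta_2]$, apply Theorem 1 at the midpoint with only $A_{\theta_2}\setminus A_{\theta_1}$ free. Build each instance from its parent, and discard instances without free elements. At each depth the free sets are disjoint, so the instances have total size $O(N)$.

After $O(\log(NW))$ levels, the intervals are shorter than $N^{-2}$. Each then contains at most one fraction with denominator at most $N$, and continued fractions recover it. A union bound over the $O(N\log(NW))$ calls controls the failure probability. □

We turn to the flow problem on the same data. Let $x=(\varphi,y)$, where $\varphi$ is indexed by the arcs on $Z$, and $y=(y_j)$ by the edges of the $H_j$. Let $\partial\varphi(v)$ be the net outflow at $v$, and define

$$K=\{\varphi:0\le\varphi\le w\}\times\prod_j\lambda_jP(H_j),\qquad (Mx)(v)=\partial\varphi(v)+\sum_j\sigma_j\sum_{e\in E_j:\,\ell(e)=v}y_j(e).$$

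Given costs $c$ and demands $b$, the problem is

$$\text{minimize } c\cdot x\quad\text{over}\quad\Pi=\{x\in K:Mx=b\}. \tag{6}$$

This is a submodular flow problem. To see this, create a node for each edge $e$. Regard $y_j(e)$ as the flow from $\ell(e)$ to that node if $\sigma_j=1$, and in the opposite direction otherwise. The constraints then require the vector of net outflows to lie in the base polytope of an integer submodular function. With integer capacities, such a flow polyhedron is integral [12]. So $\Pi$ has integral vertices.

**Theorem 3.** *Suppose that (6) is feasible and has integer data bounded by $W$. An integral optimal solution can be found, with probability at least $1-\varepsilon$, by $O(\log^2N\log(NW/\varepsilon))$ minimum-cost flows on $O(N\log^2N)$ arcs. The running time is $N^{1+o(1)}\log^3(W/\varepsilon)$.*

*Proof.* **Making the optimum unique.** We use the isolation argument of [19]. Let $Q=\lceil2NW/\varepsilon\rceil$. Replace $c$ by $(NWQ+1)c+\pi$, where the coordinates of $\pi$ are independent and uniform in $\{1,\dots,Q\}$. There are at most $N$ variables, each in $[0,W]$. Hence a vertex that is optimal for the new costs is optimal for the old ones.

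Fix all coordinates of $\pi$ but one. The optimal value is a concave piecewise linear function of the remaining coordinate, with slopes in $\{0,\dots,W\}$. It has at most $W$ breakpoints, and two optimal vertices can differ in the corresponding variable only at a breakpoint. So the optimum is unique with probability at least $1-NW/Q\ge1-\varepsilon/2$. Assume this from now on, and call it $x^*=(\varphi^*,y^*)$.

**The iteration.** Given trees $\mathbf T$, relax the constraint $y_j\in\lambda_jP(H_j)$ to

$$y_j=\lambda_j(1_{T_j}+z_j),\qquad z_j\text{ the supply of a gadget flow}.$$

This is a relaxation by Lemma 1. It is an ordinary minimum-cost flow problem in $\mathcal G_{\mathbf T}$ without the terminals. The constants $\lambda_j1_{T_j}$ shift the demands. Arcs at a port $e\notin T_j$ cost $c(e)$, the arc at a port $\tau\in T_j$ costs $-c(\tau)$, and the other gadget arcs are free.

Solve this problem to obtain $\hat x=(\hat\varphi,\hat y)$, sample new trees by Lemma 3, and repeat. Write $y^{\mathbf T}=(\lambda_j1_{T_j})_j$. In every iteration,

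$$M\hat x=b,\qquad c\cdot\hat x\le c\cdot x^*,\qquad \mathbb E[y^{\mathbf T'}\mid\mathbf T]=(1-1/\alpha)\,y^{\mathbf T}+\hat y/\alpha. \tag{7}$$

The output is the last $\hat x$.

**When the relaxation is exact.** Call $X\subseteq E_j$ *tight* if $y_j^*(X)=\lambda_jr_j(X)$. Choose a family $\mathcal X_j$ of tight sets whose indicator vectors form a basis for the span of the indicator vectors of all tight sets. Define

$$g(y)=\sum_j\sum_{X\in\mathcal X_j}\big(\lambda_jr_j(X)-y_j(X)\big).$$

Then $g(y^*)=0$, and $0\le g\le N^2W$ on $K$.

Suppose that $g(y^{\mathbf T})=0$. Then $\lambda_j1_{T_j}$ and $y_j^*$ agree on every set in $\mathcal X_j$, and by linearity on every tight set. By (3), $c_{T_j}(X)=0$ for each tight $X$. By (2), $\hat y_j(X)\le\lambda_jr_j(X)$ for each tight $X$. Also $\hat y_j(E_j)=\lambda_jr_j(E_j)$.

All other rank constraints have positive slack at $x^*$. Hence $x^*+\eta(\hat x-x^*)\in\Pi$ for small $\eta>0$. By (7), this point costs no more than $x^*$. Uniqueness gives $\hat x=x^*$.

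It remains to show that $g(y^{\mathbf T})$ becomes zero quickly.

**A regret that dominates $g$.** Every vertex of $\Pi$ other than $x^*$ costs at least $c\cdot x^*+1$. So $x^*$ also minimizes the affine function $N^2W\,c\cdot x-g(y)$ over $\Pi$. The coefficients of this function are bounded by some $C=(NW/\varepsilon)^{O(1)}$. By linear programming duality, there is $p\in\mathbb R^Z$ such that

$$\Lambda(x):=N^2W\,c\cdot(x-x^*)+p\cdot M(x-x^*)\ \ge\ g(y)\qquad\text{for all }x\in K. \tag{8}$$

We may take $0\le p\le N(2C+1)$. Indeed, (8) says that $x^*$ minimizes $\Lambda-g$ over the product $K$. Whether it does depends only on the signs of the coefficients of $\varphi$ and on the order, including ties, of the coefficients within each $E_j$. Each such test compares a difference $p(u)-p(v)$ with a number of absolute value at most $2C$. No outcome changes if we shift $p$ by a constant, or shrink a gap exceeding $2C+1$ between consecutive values of $p$ to $2C+1$.

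Split $\Lambda(x)=\Lambda_0(\varphi)+\Lambda_1(y)$ into affine parts that vanish at $\varphi^*$ and $y^*$, respectively. Setting $y=y^*$ in (8) shows that $\Lambda_0(\varphi)\ge0$ whenever $0\le\varphi\le w$. Setting $\varphi=\varphi^*$ shows that

$$R(\mathbf T):=\Lambda_1(y^{\mathbf T})\ge g(y^{\mathbf T})\ge0 .$$

By (7), $\Lambda(\hat x)\le0$, and therefore $\Lambda_1(\hat y)\le0$. The last part of (7) now yields

$$\mathbb E[R(\mathbf T')\mid\mathbf T]\le(1-1/\alpha)R(\mathbf T).$$

The initial regret is $(NW/\varepsilon)^{O(1)}$. After $O(\alpha\log(NW/\varepsilon))$ iterations, its expectation is at most $\varepsilon/2$. The value $g(y^{\mathbf T})$ is a nonnegative integer bounded by the regret. It is therefore zero with probability at least $1-\varepsilon/2$, and the next relaxation returns $x^*$. The running time follows from [4]. □

## 5 Consequences

**Capacitated network design.** Consider a digraph with a root, integer capacities and nonnegative integer unit prices. We wish to buy the cheapest integer amounts $y$, within the capacities, that allow a flow of value $k$ from the root to each vertex separately. Here $k$ is written in binary, and we assume that a solution exists.

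By Edmonds' branching theorem [11], some optimal $y$ is a sum of $k$ spanning arborescences. It lies in $kP(H)$ for the underlying multigraph $H$. Its in-degree is $k$ at each non-root vertex and $0$ at the root. Conversely, under these conditions, the amount entering any nonempty vertex set $Y$ that avoids the root is at least $k|Y|-k(|Y|-1)=k$.

This is an instance of (6) with one term of weight $k$ and sign $-1$. Label each edge by a new node with demand zero, and join that node to the head of the edge by an arc with the given capacity. Put $b=-k$ at non-root vertices and $b=0$ at the root. Theorem 3 solves the problem with only polylogarithmic dependence on $k$ and the capacities.

**Spanning trees with prescribed marginals.** Let $y\in P(H)$ be rational. Starting from any tree, repeatedly route the supply $y-1_T$ (Lemma 1) and resample the tree (Lemma 3). After $i$ steps,

$$\mathbb E[1_{T^{(i)}}]-y=(1-1/\alpha)^i\,(1_{T^{(0)}}-y).$$

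Thus $\lceil\alpha\ln(1/\varepsilon)\rceil$ maximum flows produce a random spanning tree whose edge probabilities are all within $\varepsilon$ of $y$. The near-linear method of [6], which goes through an approximate tree packing, depends polynomially on $1/\varepsilon$.

**Limitations.** The algorithms require the graphs $H_j$ explicitly and do not certify their answers. The almost-linear time bounds rest on the theoretical flow algorithm [4], although the reductions work with any exact flow routine. We have not evaluated them experimentally, and we do not know how to derandomize them.
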